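# THE LARGEST STEP OF THE CONTINUOUS CONTRACTION MODEL FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The contraction framework of He and Xu offers two search directions $d_1,d_2$ and assigns one step size to all combinations $(1-\theta)d_1+\theta d_2$. For the continuous model whose track stays in the constraint set, their analysis allows steps $\alpha$ up to about 2. We determine the true range up to absolute constants. Let the mapping be monotone and $L$-Lipschitz on the whole space, and let the predictor step $\beta$ satisfy $\beta L\le\nu\le1/5$. The largest $\alpha$ which guarantees convergence on all solvable problems, in all dimensions, is of order $1/(\theta\nu+\nu^2\ln(1/\nu))$. For affine mappings it is of order $1/(\theta\nu)$, and every step is allowed when $\theta=0$. Beyond constant multiples of these bounds we construct strongly monotone problems with periodic tracks.

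**Key words:** *variational inequality, monotone, contraction method, continuous model, step size, periodic track*

**Mathematics Subject Classification:** *90C33, 47H05, 34D23*

## 1 Introduction

Let $\Omega\subset\Re^n$ be nonempty, closed and convex. We consider the variational inequality

$$\mathrm{VI}(\Omega,F)\qquad u^*\in\Omega,\quad \langle u-u^*,F(u^*)\rangle\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

Our standing assumptions are that $F:\Re^n\to\Re^n$ is monotone and $L$-Lipschitz on all of $\Re^n$, and that the solution set $\Omega^*$ is nonempty.

For $\beta>0$ with $\beta L\le\nu<1$, the projection and contraction methods [7, 11] use the test vector $\tilde u=P_\Omega[u-\beta F(u)]$ and the directions

$$d_1=(u-\tilde u)-\beta\big(F(u)-F(\tilde u)\big),\qquad d_2=\beta F(\tilde u). \tag{1.2}$$

He and Xu [9] showed that the same step size serves every convex combination of these directions. On this basis they proposed, in [9, Section 5.2], the continuous model

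$$\frac{\mathrm du}{\mathrm dt}=P_\Omega[u-\alpha d]-u,\qquad d=(1-\theta)d_1+\theta d_2,\quad\theta\in[0,1]. \tag{1.3}$$

A solution of (1.3) with $u(0)\in\Omega$ is called a *track*. With $\mathrm{dist}^2(u,\Omega^*)$ as the energy function, they obtained convergence for

$$0<\alpha<2(1-\nu)/(1+\nu)^2, \tag{1.4}$$

whatever the value of $\theta$.

The planar rotation $\beta F(z)=i\nu z$ on $\Omega=\mathbb C$ shows why this range matters. The discrete iteration $u\mapsto u-\alpha d$ diverges for $\alpha\ge2$. The tracks of (1.3), however, decay like $e^{-\alpha\nu^2t}$ and profit from every increase of $\alpha$. When constraints are present, $\alpha$ is no longer a mere change of time scale, and one has to ask how large it may be.

Several related results are known. Comparisons of the discrete methods favor $d_2$ [8], although both directions have an ergodic rate of the same order [5]. For $\theta=\alpha=1$, (1.3) is a continuous extragradient method of the kind studied by Antipin [2]. The equation $\dot u=-d_1$ is the forward-backward-forward system [3, 9], whose solutions may leave $\Omega$. The model without a test vector, $\dot u=P_\Omega[u-\lambda F(u)]-u$, was treated for cocoercive mappings in [1]. It has also been analyzed through Fukushima's regularized gap function [6], see [10, 12], and is Lyapunov stable for monotone $F$ and every $\lambda>0$. It does not converge on the rotation. To our knowledge, no earlier theorem for (1.3) gives a range of $\alpha$ that is unbounded as $\nu\to0$, and no periodic track was known for small $\nu$.

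Our aim is to find the order of the largest step. For $\nu\le1/5$ we show that, in the worst case over all problems and dimensions, it is

$$\frac1{\theta\nu+\nu^2\ln(1/\nu)}\quad\text{for general }F,\qquad\qquad\frac1{\theta\nu}\quad\text{for affine }F. \tag{1.5}$$

Thus (1.4) can be enlarged by an unbounded factor, but the two directions then cease to share a step size. The direction $d_2$ allows $\alpha$ of order $1/\nu$. The direction $d_1$ allows order $1/(\nu^2\ln(1/\nu))$, and any $\alpha$ at all on affine problems.

Section 2 collects preliminaries. Section 3 introduces an energy function for large steps and applies it to affine problems, and Section 4 treats nonlinear problems. The examples are constructed in Section 5. Section 6 combines these results to prove (1.5).

From now on we replace $\beta F$ by $F$, so that $\beta=1$ and $F$ is $\nu$-Lipschitz with $0<\nu\le1/5$. We write $\|\cdot\|$ for the Euclidean norm and $N_\Omega$ for the normal cone. The letter $C$ denotes absolute constants which may change from line to line. Relations involving time derivatives hold almost everywhere.

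## 2 Some Preliminaries

Both $P_\Omega$ and $I-P_\Omega$ are nonexpansive. The operator $\mathcal A=F+N_\Omega$ is maximal monotone, so $(I+\mathcal A)^{-1}$ and $I-(I+\mathcal A)^{-1}$ are everywhere defined and nonexpansive.

### 2.1 Basic Properties of the Model

We use the notation

$$w=u-\tilde u,\quad \xi=F(u)-F(\tilde u),\quad v=P_\Omega[u-\alpha d],\quad p=v-u,$$

and denote the normal vectors of the two projections by

$$m=u-F(u)-\tilde u\in N_\Omega(\tilde u),\qquad \ell=-p-\alpha d\in N_\Omega(v).$$

Then $\|\xi\|\le\nu\|w\|$ and

$$d_1=w-\xi=F(\tilde u)+m\in\mathcal A(\tilde u),\qquad d=d_1-\theta m. \tag{2.1}$$

The right hand side of (1.3) is globally Lipschitz, so tracks exist for all $t\ge0$. They remain in $\Omega$ because $u(t)=e^{-t}u(0)+\int_0^te^{s-t}v(s)\,\mathrm ds$.

**Lemma 2.1.** *For $u\in\Omega$, $u^*\in\Omega^*$ and $\alpha\ge1$, we have*

$$\langle u-u^*,d\rangle\ge\tfrac45\|w\|^2,\qquad \|p\|\le\tfrac65\alpha\|w\|. \tag{2.2}$$

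*Proof.* The first inequality is from [9]. Since $\langle\tilde u-u^*,F(\tilde u)\rangle\ge0$, $\langle\tilde u-u^*,m\rangle\ge0$ and $\langle w,m\rangle\le0$,

$$\langle u-u^*,d\rangle\ge\langle w,d\rangle\ge\langle w,d_1\rangle\ge(1-\nu)\|w\|^2.$$

Next, $\tilde u=P_\Omega[\tilde u+\alpha\theta m]$. Hence $\|v-\tilde u\|\le\|w-\alpha d_1\|\le(\alpha-1+\alpha\nu)\|w\|$, and the second inequality follows. □

**Lemma 2.2.** *Consider a track. Suppose that there are a locally Lipschitz function $G(t)\ge0$, a function $\psi\in L^1(0,\infty)$ and a number $c>0$ such that, for every $u^*\in\Omega^*$, the function $V=\frac12\|u-u^*\|^2+G$ satisfies $\dot V\le-c\|w\|^2+\psi$. Then $u(t)$ converges to a solution.*

*Proof.* Each $V$ has a finite limit, $u$ is bounded, and $w\in L^2$. Since $w$ is then Lipschitz in time, $w\to0$, and every cluster point of $u$ is a solution. If $u'$ and $u''$ are cluster points, then $\|u-u'\|^2-\|u-u''\|^2$ has a limit, which forces $u'=u''$. □

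### 2.2 The Distance as an Energy Function

Theorem 4.1 of [9] states that, for $u\in\Omega$ and $u^*\in\Omega^*$,

$$\|v-u^*\|^2\le\|u-u^*\|^2-2\alpha\langle w,d_1\rangle+\alpha^2\|d_1\|^2 .$$

Since $2\langle u-u^*,p\rangle\le\|v-u^*\|^2-\|u-u^*\|^2$, Lemma 2.2 applies with $G=0$ in the range (1.4). This range contains $(0,1]$, so **in Sections 3 and 4 we may assume $\alpha\ge1$**.

The distance cannot serve as an energy function for any $\alpha>4$. To see this, take $F(z)=i\nu z$ on $\mathbb C$ and $u=1$. Write $\zeta=1-\alpha\nu^2-i\alpha\nu=|\zeta|e^{-2i\gamma}$ with $0<\gamma<\pi/2$, and let $\Omega$ be the closed sector $-\gamma\le\arg z\le0$. For $\alpha>4$ we have $|\zeta|>1+\alpha\nu^2$ and hence $\tan\gamma>2\nu$. Thus $\tilde u=1-i\nu$ and $u-\alpha d=\zeta$, so that

$$\langle u,v\rangle=|\zeta|\cos^2\gamma=\tfrac12(|\zeta|+1-\alpha\nu^2)>1 .$$

This inequality persists for $F(z)=\nu e^{i\vartheta}z$ with $\vartheta$ slightly below $\pi/2$. Then $\Omega^*=\{0\}$, and the track moves away from it.

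### 2.3 A Three-Point Inequality

The next lemma uses the averaging argument behind the transportation formula for enlargements of monotone operators [4].

**Lemma 2.3.** *For all $x_-,x,x_+\in\Re^n$,*

$$\|F(x_+)-2F(x)+F(x_-)\|\le\nu\|x_+-2x+x_-\|+2\sqrt{\nu\langle F(x_+)-F(x_-),x_+-x_-\rangle}. \tag{2.3}$$

*Proof.* Let $\epsilon$ be the inner product in (2.3). Put $\bar x=\frac12(x_++x_-)$, $\bar F=\frac12(F(x_+)+F(x_-))$ and $\delta=F(\bar x)-\bar F$. For $y=\bar x-\delta/(2\nu)$,

$$0\le\tfrac12\sum_\pm\langle F(y)-F(x_\pm),y-x_\pm\rangle=\langle F(y)-\bar F,y-\bar x\rangle+\frac\epsilon4\le-\frac{\|\delta\|^2}{4\nu}+\frac\epsilon4 .$$

Hence $\|\delta\|\le\sqrt{\nu\epsilon}$. The left hand side of (2.3) is at most $2\|\delta\|+2\nu\|x-\bar x\|$. □

## 3 A General Energy Function

Following [6, 12], we add a regularized gap function to the squared distance. We form this gap from a substitute $g$ for the direction $d$. Given a track and any locally Lipschitz curve $a(t)$, define

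$$g=(1-\theta)a+\theta F(u),\qquad G=\max_{y\in\Omega}\Big\{\alpha\langle g,u-y\rangle-\tfrac12\|u-y\|^2\Big\},\qquad V=\tfrac12\|u-u^*\|^2+G. \tag{3.1}$$

**Lemma 3.1.** *Let $\alpha\ge1$ and $\alpha\theta\nu\le1/3$, and put $\varepsilon=\alpha\|a-d_1\|+\frac13\|w\|$. Then $G\ge0$,*

$$\|p\|\le\sqrt{2V}+\varepsilon, \tag{3.2}$$

*and*

$$\frac{\dot V}\alpha\le-\tfrac45\|w\|^2-(1-\theta)\langle\dot u,\dot a\rangle+\varepsilon\Big(\tfrac85\|w\|+(1-\theta)\|\dot a\|\Big). \tag{3.3}$$

*Proof.* The maximizer in (3.1) is $\hat v=P_\Omega[u-\alpha g]$. Put $\hat p=\hat v-u$ and $\hat\ell=-\hat p-\alpha g$. Because $g-d=(1-\theta)(a-d_1)+\theta\xi$, both $\|\hat p-p\|$ and $\|\hat\ell-\ell\|$ are at most $\alpha\|g-d\|\le\varepsilon$. Strong concavity and $u\in\Omega$ give $G\ge\frac12\|\hat p\|^2$, which proves (3.2).

The function $G=\frac12\alpha^2\|g\|^2-\frac12\mathrm{dist}^2(u-\alpha g,\Omega)$ is continuously differentiable in $(u,g)$, with partial gradients $-\hat\ell$ and $-\alpha\hat p$. Therefore

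$$\dot V=\langle u-u^*-\hat\ell,p\rangle-\alpha\langle\hat p,\dot g\rangle\le\langle u-u^*-\ell,p\rangle-\alpha\langle p,\dot g\rangle+\varepsilon\big(\|p\|+\alpha\|\dot g\|\big).$$

By $p=-\ell-\alpha d$ and (2.2),

$$\langle u-u^*-\ell,p\rangle=-\alpha\langle u-u^*,d\rangle-\langle\ell,v-u^*\rangle\le-\tfrac45\alpha\|w\|^2 .$$

Monotonicity of $F$ gives $\langle p,\dot g\rangle\ge(1-\theta)\langle\dot u,\dot a\rangle$. Finally, (2.2) gives $\|p\|\le\frac65\alpha\|w\|$ and $\|\dot g\|\le(1-\theta)\|\dot a\|+\frac25\|w\|$. Combining these estimates yields (3.3). □

**Theorem 3.2.** *If $F$ is affine and $\alpha\theta\nu\le1/3$, then every track converges to a solution. In particular, for $\theta=0$ this holds for every $\alpha>0$.*

*Proof.* Let $M$ be the matrix of $F$ and choose $a=d_1=(I-M)w$. By (2.1), $\langle\dot{\tilde u},\dot a\rangle\ge0$, so

$$\langle\dot u,\dot a\rangle\ge\langle\dot w,(I-M)\dot w\rangle\ge\tfrac45\|\dot w\|^2\ge\tfrac12\|\dot a\|^2 .$$

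Then (3.3) gives $\dot V/\alpha\le(-\frac45+\frac8{15}+\frac1{18})\|w\|^2\le-\frac15\|w\|^2$, and Lemma 2.2 applies. □

## 4 Convergence for Nonlinear Variational Inequalities

For nonlinear $F$, the derivative of $\xi$ is no longer controlled by that of $w$. We therefore average $\xi$ over times of order $1/\alpha$. Throughout this section $\alpha\ge1$ and $\alpha\theta\nu\le1/3$. Define

$$\dot\eta=r:=\alpha(\xi-\eta),\quad\eta(0)=\xi(0),\qquad b=(I+\mathcal A)^{-1}(u-\eta),\qquad a=u-\eta-b. \tag{4.1}$$

These curves enter only the analysis. We have $a\in\mathcal A(b)$, while $d_1\in\mathcal A(\tilde u)$ and $\tilde u+d_1=u-\xi$. Consequently

$$\|a-d_1\|\le\|\xi-\eta\|=\frac{\|r\|}\alpha,\qquad\langle\dot a,\dot b\rangle\ge0,\qquad\dot u=\dot a+\dot b+r. \tag{4.2}$$

**Lemma 4.1.** *With this choice of $a$,*

$$\frac{\dot V}\alpha\le-\frac1{10}\|w\|^2-\frac{1-\theta}2\Big(\|\dot a\|^2+\langle\dot a,\dot b\rangle\Big)+C\|r\|^2, \tag{4.3}$$

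*and for every $T>0$,*

$$\int_0^T\|r\|^2\le9\nu^2\int_0^T\|p\|^2. \tag{4.4}$$

*Proof.* Substituting (4.2) in (3.3), we get

$$\frac{\dot V}\alpha\le-\tfrac4{15}\|w\|^2+\tfrac85\|w\|\|r\|-(1-\theta)\Big(\|\dot a\|^2+\langle\dot a,\dot b\rangle-2\|r\|\|\dot a\|-\tfrac13\|w\|\|\dot a\|\Big).$$

Use $2\|r\|\|\dot a\|+\frac13\|w\|\|\dot a\|\le\frac12\|\dot a\|^2+4\|r\|^2+\frac19\|w\|^2$. Since $\frac4{15}-\frac19>\frac1{10}$, Young's inequality gives (4.3).

Next, $\dot r=\alpha(\dot\xi-r)$ implies $\frac{\mathrm d}{\mathrm dt}\|r\|^2\le\alpha(\|\dot\xi\|^2-\|r\|^2)$. Since $r(0)=0$ and $\|\dot\xi\|\le3\nu\|p\|$, we obtain (4.4). □

Together with (2.2), estimate (4.4) handles steps of order $1/\nu$. To go further, we bound $r$ by all the dissipative terms of (4.3).

Extend $u$ and $\eta$ as constants to $t\le0$, and extend the other curves by their defining formulas. Then (2.1), (2.2) and (4.2) hold on the whole line, and $\dot u=p-p(0)\mathbf 1_{t<0}$. For $S>0$ put

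$$\rho(t)=e^{-\mathrm{dist}(t,[0,S])},\qquad[f,f']=\int_{\Re}\rho\,\langle f,f'\rangle\,\mathrm dt,\qquad\|f\|_\rho=[f,f]^{1/2},$$

where $f,f'$ denote arbitrary curves, and let

$$N^2=\|w\|_\rho^2+\|\dot a\|_\rho^2+[\dot a,\dot b]+\|r\|_\rho^2+\alpha\|w(0)\|^2 .$$

**Lemma 4.2.** *If $N<\infty$, then*

$$\|r\|_\rho^2\le C\big(\nu\sqrt\alpha+\nu^2\alpha\ln(2\alpha)\big)N^2. \tag{4.5}$$

*Proof.* Let $\tau_sf=f(\cdot-s)$ and $\Delta_s=I-\tau_s$. For $s\ge0$ we have $e^{-s}\le\rho(t+s)/\rho(t)\le e^s$. Hence, for $0\le s\le2$,

$$\|\tau_sf\|_\rho\le C\|f\|_\rho,\qquad\|\Delta_sf\|_\rho\le Cs\|\dot f\|_\rho .$$

The identity $[\Delta_sf,f']=\int\langle f(t),\rho(t)f'(t)-\rho(t+s)f'(t+s)\rangle\,\mathrm dt$ gives, for the same $s$,

$$\big|[\Delta_sf,f']\big|\le C\|f\|_\rho\big(\|\Delta_sf'\|_\rho+s\|f'\|_\rho\big). \tag{4.6}$$

In Steps 1 and 2 we fix $h\in[\alpha^{-1},\alpha^{-1/2}]$ and let $s,s'\in[0,2h]$.

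*Step 1: differences of the track.* By (4.2), both $\|d_1-a\|_\rho$ and $\|\xi-\eta\|_\rho$ are at most $N/\alpha\le hN$. Since $w=d_1+\xi$, it follows that

$$\|\Delta_sd_1\|_\rho+\|\Delta_sw\|_\rho\le ChN. \tag{4.7}$$

By (2.2),

$$\|\dot u\|_\rho\le C\alpha N,\qquad\|\Delta_su\|_\rho\le C\alpha hN,\qquad\|\Delta_sF(\tilde u)\|_\rho\le C\nu\alpha hN. \tag{4.8}$$

As $\alpha\theta\nu\le1/3$, we get $\|\Delta_sd\|_\rho\le ChN$. Thus

$$\|\Delta_sp\|_\rho\le2\|\Delta_su\|_\rho+\alpha\|\Delta_sd\|_\rho\le C\alpha hN.$$

The jump of $\dot u$ at $0$ contributes at most $\sqrt s\,\|p(0)\|\le C\sqrt{\alpha h}\,N\le C\alpha hN$. Using also $\tilde u=u-w$ and (4.7), we obtain

$$\|\Delta_s\dot u\|_\rho\le C\alpha hN,\qquad\|\Delta_s^2u\|_\rho+\|\Delta_s^2\tilde u\|_\rho\le C\alpha h^2N. \tag{4.9}$$

*Step 2: the inner products in (2.3).* Write $\Delta=\Delta_{2h}$. By (4.6), (4.8) and (4.9),

$$\big|[\Delta f,\Delta u]\big|\le C\alpha h^2N\|f\|_\rho. \tag{4.10}$$

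The same three estimates, with $[\dot a,\dot u]\le2N^2$ from (4.2), give

$$[\tau_s\dot a,\tau_{s'}\dot u]=[\dot a,\dot u]-[\Delta_s\dot a,\dot u]-[\tau_s\dot a,\Delta_{s'}\dot u]\le C\alpha hN^2 .$$

Integration over $s$ and $s'$ yields $[\Delta a,\Delta u]\le C\alpha h^3N^2$. Now use the monotonicity of $N_\Omega$, (4.7), (4.10) and $\alpha h\ge1$:

$$[\Delta F(\tilde u),\Delta\tilde u]\le[\Delta d_1,\Delta\tilde u]=[\Delta a,\Delta u]+[\Delta(d_1-a),\Delta u]-[\Delta d_1,\Delta w]\le C\alpha h^3N^2 .$$

Since $\|\xi\|_\rho\le\nu N$, we also have

$$[\Delta F(u),\Delta u]=[\Delta\xi,\Delta u]+[\Delta F(\tilde u),\Delta w]+[\Delta F(\tilde u),\Delta\tilde u]\le C(\nu\alpha h^2+\alpha h^3)N^2 .$$

Apply Lemma 2.3 to the values of $u$, and then of $\tilde u$, at the times $t-2h,t-h,t$. Squaring and integrating, and using (4.9) and $\alpha h^2\le1$, we find

$$\|\Delta_h^2\xi\|_\rho^2\le C(\nu^2\alpha+\nu\alpha h)h^2N^2. \tag{4.11}$$

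*Step 3: summation over scales.* Put $Q(h)=h^{-2}\|\Delta_h\xi\|_\rho^2$. The parallelogram law gives

$$\|\Delta_{2h}\xi\|_\rho^2+\|\Delta_h^2\xi\|_\rho^2=2\|\Delta_h\xi\|_\rho^2+2\|\tau_h\Delta_h\xi\|_\rho^2\ge4e^{-h}\|\Delta_h\xi\|_\rho^2 .$$

Therefore

$$e^{-h}Q(h)\le Q(2h)+C(\nu^2\alpha+\nu\alpha h)N^2,\qquad\alpha^{-1}\le h\le\alpha^{-1/2}.$$

For $h\ge\alpha^{-1/2}$, the bound $\|\xi\|_\rho\le\nu N$ gives $Q(h)\le4e^h\nu^2\alpha N^2$ directly.

Starting from any $h\in[\alpha^{-1},\alpha^{-1/2}]$, double $h$ until it exceeds $\alpha^{-1/2}$. This takes at most $C\ln(2\alpha)$ steps, and the values that are doubled sum to at most $2\alpha^{-1/2}$. With $X^2=(\nu\sqrt\alpha+\nu^2\alpha\ln(2\alpha))N^2$, we conclude that $Q(h)\le Ce^hX^2$ for all $h\ge1/\alpha$.

The identity $\Delta_s=\Delta_{s+1/\alpha}-\tau_s\Delta_{1/\alpha}$ now gives $\|\Delta_s\xi\|_\rho\le Ce^{s/2}(s+1/\alpha)X$ for all $s\ge0$. Finally, (4.1) means that

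$$r=\alpha^2\int_0^\infty e^{-\alpha s}\Delta_s\xi\,\mathrm ds,$$

and so $\|r\|_\rho\le CX$. □

**Theorem 4.3.** *There is an absolute constant $c_0\in(0,1/3]$ such that every track converges to a solution whenever*

$$\alpha\ge1,\qquad\alpha\theta\nu\le c_0,\qquad\alpha\nu^2\ln(2\alpha)\le c_0 .$$

*Proof.* By (4.3) and Lemma 2.2, it suffices to show that $r\in L^2(0,\infty)$. We take $c_0$ small enough for each absorption below. Note that $\nu^2\le\alpha\nu^2\le2c_0$.

If $\theta\ge1/2$, then $\alpha\nu\le2c_0$. By (4.4) and (2.2), $\int_0^T\|r\|^2\le Cc_0^2\int_0^T\|w\|^2$. Integrating (4.3) shows that $w\in L^2$, and hence $r\in L^2$.

Let $\theta<1/2$. We first check that $N$ is finite. From (4.4) and (3.2), after absorbing the term in $r$, we get

$$\int_0^T\|r\|^2\le C\nu^2\int_0^T\big(V+\|w\|^2\big).$$

Then (4.3) gives

$$V(T)+\frac\alpha{20}\int_0^T\|w\|^2\le V(0)+\frac12\int_0^TV .$$

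By Gronwall's inequality, $\int_0^T(\|w\|^2+\|r\|^2)=O(e^{T/2})$. Since $\|\dot a\|,\|\dot b\|\le\|p\|+\|r\|$ and $\rho$ decays like $e^{-t}$, we have $N<\infty$ for every $S$.

The weight $\rho$ is nonincreasing on $[0,\infty)$ and $V\ge0$, so $\int_0^T\rho\dot V\ge-V(0)$. Multiplying (4.3) by $\rho$ and integrating, we obtain

$$N^2\le C\big(\|r\|_\rho^2+V(0)/\alpha+\alpha\|w(0)\|^2\big).$$

By Lemma 4.2, $\|r\|_\rho^2\le C\sqrt{c_0}\,N^2$, and this term can be absorbed. Thus $N$ is bounded independently of $S$. Since $\int_0^S\|r\|^2\le N^2$, we conclude that $r\in L^2$. □

## 5 Examples with Periodic Tracks

We work in $\Re\times\mathbb C\times\mathbb C^K$, viewed as a real Euclidean space, with points $(x,z,y)$. Components of a vector carry the subscripts $x$, $z$ and $k=1,\dots,K$. For positive integers $q_k$, let

$$\mathcal R_\phi(x,z,y)=(x,e^{i\phi}z,e^{iq_1\phi}y_1,\dots,e^{iq_K\phi}y_K).$$

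Suppose that $F$ commutes with every $\mathcal R_\phi$. Given $R,\omega>0$ and $y\in\Re^K$, put

$$u^0=(1,R,y),\qquad\tilde z=R-F(u^0)_z,\qquad\tilde u^0=(0,\tilde z,0),\qquad p=i\omega\,(0,R,q_1y_1,\dots,q_Ky_K),$$

$$v=u^0+p,\qquad m=u^0-F(u^0)-\tilde u^0,\qquad d=F(\tilde u^0)+(1-\theta)m,\qquad\ell=-p-\alpha d .$$

The following lemma supplies a constraint set for which these vectors have the meaning given in Section 2.1.

**Lemma 5.1.** *Assume that*

$$m_x+\sum_k|m_k||v_k|\le0, \tag{5.1a}$$

$$\langle\ell,v-\mathcal R_\phi v\rangle\ge0,\quad\forall\phi, \tag{5.1b}$$

$$|\ell_z||\tilde z|\le\langle\ell,v\rangle. \tag{5.1c}$$

*Let $\Omega$ be the convex hull of all the points $\mathcal R_\phi\tilde u^0$ and $\mathcal R_\phi v$. Then $\Omega$ is compact, and $u(t)=\mathcal R_{\omega t}u^0$ is a nonconstant periodic track.*

*Proof.* Since $m_z=0$, we have $\langle m,\mathcal R_\phi\tilde u^0\rangle=0$ for all $\phi$. By (5.1a), $\langle m,\mathcal R_\phi v\rangle\le0$. Thus $m\in N_\Omega(\tilde u^0)$. Similarly, (5.1b) and (5.1c) give $\ell\in N_\Omega(v)$. Therefore

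$$P_\Omega[u^0-F(u^0)]=\tilde u^0,\qquad P_\Omega[u^0-\alpha d]=v .$$

Both $F$ and $P_\Omega$ commute with $\mathcal R_\phi$, so $u(t)$ solves (1.3) for all real $t$. It is bounded, and hence $u(t)=\int_0^\infty e^{-s}\mathcal R_{\omega(t-s)}v\,\mathrm ds\in\Omega$. □

Compactness of $\Omega$ ensures that the resulting problems are solvable.

### 5.1 An Affine Example

**Theorem 5.2.** *If $\nu\le1/5$ and $\alpha\theta\nu\ge30$, there are a compact convex set in $\Re^5$ and an affine, strongly monotone, $\nu$-Lipschitz mapping for which (1.3) has a nonconstant periodic track.*

*Proof.* Take $K=q_1=y_1=1$ and

$$R=\frac\alpha7,\quad\kappa=\frac{4-\theta}{\theta R},\quad A=2-\kappa^2,\quad\omega=\frac{\alpha R}{R^2+1+\alpha A},\quad J=\sqrt{1+\omega^2}.$$

The hypotheses give $\alpha\ge150$ and $\kappa\le1/5$. Hence $A\ge1.96$ and $4<\omega<7$. Define

$$F(x,z,y)=\Big(1+\frac{4J}\theta,\ -\frac{iz}R+\kappa y,\ -\kappa z\Big).$$

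Its linear part is skew-symmetric, with norm at most $\kappa+1/R=28/(\alpha\theta)<\nu$. Direct calculation gives

$$\tilde z=R-\kappa+i,\qquad m=\frac4\theta(-J,0,1),\qquad d=\Big(1+4J,\ -\frac{i\tilde z}R,\ -3+\kappa^2-i\kappa\Big).$$

Since $|v_1|=J$, (5.1a) holds. By the choice of $\omega$,

$$R\ell_z+\ell_1=-i\omega(R^2+1)+\alpha(A+iR)=\alpha A(1+i\omega).$$

Thus $\langle\ell,v-\mathcal R_\phi v\rangle=\alpha AJ^2(1-\cos\phi)$, which proves (5.1b). Moreover $\langle\ell,v\rangle=\alpha(AJ^2-4J-1)$.

We have $|\tilde z|\le1.01R$ and $|\ell_1|\le\omega+3\alpha\le3.1\alpha$. Therefore $|\ell_z||\tilde z|\le1.01\alpha(AJ+3.1)$. Since $AJ(J-1.01)\ge5.8J>4J+4.2$, (5.1c) holds strictly.

It remains to make the mapping strongly monotone. Add $\epsilon I$ to $F$, with $\epsilon>0$ small. Choose $\omega$ again so that $(R\ell_z+\ell_1)/(1+i\omega)$ is real; this is a nondegenerate linear equation for $\omega$. Then choose the constant in $F_x$ so that (5.1a) is an equality. All quantities vary continuously with $\epsilon$. The above ratio stays positive, so (5.1b) persists, as do (5.1c) and the Lipschitz bound. Lemma 5.1 completes the proof. □

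### 5.2 A Nonlinear Example

The logarithm in Lemma 4.2 comes from adding equal contributions over dyadic scales. We now realize this loss with a lacunary series, a device that goes back to Weierstrass and Zygmund [13].

**Theorem 5.3.** *There are absolute constants $\alpha_0$ and $C_0$ with the following property. For $\alpha\ge\alpha_0$ and $\theta\in[0,1/2]$, there are a compact convex set in dimension $O(\ln\alpha)$ and a strongly monotone mapping with Lipschitz constant at most $C_0/\sqrt{\alpha\ln\alpha}$ for which (1.3) has a nonconstant periodic track.*

*Proof.* All asymptotic statements refer to $\alpha\to\infty$ and are uniform in $\theta$. Let $R=\omega=\alpha^{1/3}$, and let $q_1,\dots,q_K$ be the powers of 2 in $[\alpha^{1/6},\alpha^{1/4}]$. Then

$$K=\tfrac1{12}\log_2\alpha+O(1),\qquad\delta_k:=\sqrt R/q_k\in[\alpha^{-1/12},1].$$

*Step 1: an oscillating monotone mapping.* Fix a smooth function $\chi:\Re\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. Writing $z=\varrho e^{i\phi}$, define

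$$\Psi(\phi,y)=\sum_k\delta_k\,\mathrm{Re}\big(e^{-iq_k\phi}y_k\big)\,\chi\big(\|y\|^2/\delta_k^2\big),$$

$$\Phi(x,z,y)=\chi\big(100(x-1)^2+100(\varrho-R)^2\big)\,\Psi(\phi,y).$$

The $k$th term $\Psi_k$ and its derivatives vanish unless $\|y\|<\delta_k$. In that case, for $j=0,1,2$,

$$|\partial_\phi^j\Psi_k|\le R^{j/2}\frac{\|y\|}{\delta_k},\quad\|\nabla_y^2\Psi_k\|\le C\frac{\|y\|}{\delta_k},\quad\|\nabla_y\Psi_k\|\le C\delta_k,\quad\|\partial_\phi\nabla_y\Psi_k\|\le C\sqrt R .$$

The $\delta_k$ form a geometric sequence, so

$$|\partial_\phi^j\Psi|\le2R^{j/2},\qquad\|\nabla_y\Psi\|+\|\nabla_y^2\Psi\|\le C,\qquad\|\partial_\phi\nabla_y\Psi\|\le CK\sqrt R. \tag{5.2}$$

The smooth function $\Phi$ is supported in $U=\{|x-1|\le0.1,\ |\varrho-R|\le0.1\}$. In the orthonormal frame $(e_x,e_\varrho,e_\phi)$, its Hessian in $(x,z)$ has the entries

$$\Phi_{xx},\ \Phi_{x\varrho},\ \Phi_{\varrho\varrho}=O(1),\qquad\frac{\Phi_{x\phi}}\varrho,\ \frac{\Phi_{\varrho\phi}}\varrho-\frac{\Phi_\phi}{\varrho^2}=O(R^{-1/2}),\qquad\frac{\Phi_{\phi\phi}}{\varrho^2}+\frac{\Phi_\varrho}\varrho=O(R^{-1}).$$

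The associated quadratic form is therefore bounded in absolute value by $C(\zeta_1^2+\zeta_2^2+\zeta_3^2/R)$. By (5.2), the block $\nabla_y^2\Phi$ has norm at most $C$, and the mixed block has norm at most $C(1+K/\sqrt R)\le C$.

Let $\mathcal K=\{(x,z):|z|+x\le R+\frac12\}$, and consider the convex function

$$H=\mathrm{dist}^2\big((x,z),\mathcal K\big)+\tfrac12x^2+\tfrac12\|y\|^2 .$$

Its gradient is 3-Lipschitz. On $U$ its first term equals $s^2/2$, where $s=\varrho+x-R-\frac12\in[0.3,0.7]$. Its Hessian form in $(x,z)$ there is

$$(\zeta_1+\zeta_2)^2+\zeta_1^2+\frac s\varrho\zeta_3^2\ \ge\ \frac14\Big(\zeta_1^2+\zeta_2^2+\frac{\zeta_3^2}R\Big).$$

Now set

$$Z=C_1\nabla H+\big(-\nabla_{(x,z)}\Phi,\ \nabla_y\Phi\big).$$

The symmetric part of the Jacobian of the last term is $\mathrm{diag}(-\nabla^2_{(x,z)}\Phi,\nabla_y^2\Phi)$. We can therefore fix an absolute constant $C_1$ for which $Z-\frac12C_1\nabla H$ is monotone. Then $Z$ is monotone, strongly so in the variables $(x,y)$, and $C$-Lipschitz. It commutes with the rotations $\mathcal R_\phi$, because $H$ and $\Phi$ are invariant under them.

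*Step 2: choice of the parameters.* Put

$$\epsilon=\sqrt{\frac{10}{K\alpha}},\qquad y_k=\epsilon\delta_k,\qquad\kappa=\frac{2\epsilon}{1+C_1\epsilon},\qquad\gamma=\frac{\kappa C_1}2,\qquad\alpha'=(1-\theta)\alpha,$$

so that $\omega^2q_k^2y_k^2=10/K$. With $\lambda\in\mathbb C$ to be chosen, define

$$F=\kappa Z+(2,\lambda z,0).$$

For large $\alpha$ we have $\|y\|\le2\epsilon<\frac12\min_k\delta_k$, so all cutoffs equal 1 near $u^0$. Since the $y_k$ are real, $\nabla_{(x,z)}\Phi(u^0)=0$. Hence

$$F(u^0)=(2+3\gamma,\ \gamma+\lambda R,\ 2y),\qquad\tilde z=R-\gamma-\lambda R,\qquad m=(-1-3\gamma,\ 0,\ -y).$$

Provided that $|\tilde z|\le R+\frac12$, we have $Z(\tilde u^0)=0$, and therefore

$$\ell_x\ge-2\alpha,\qquad\ell_z=-i\omega R-\alpha\lambda\tilde z,\qquad\ell_k=(\alpha'-i\omega q_k)y_k .$$

Write $\bar\ell_kv_k=A_k+iB_k$ with $A_k,B_k$ real. Then

$$A_k\ge-\frac{10}K,\qquad B_k=(1+\alpha')\omega q_ky_k^2,\qquad B:=\sum_kq_kB_k=\frac{10(1+\alpha')}\omega .$$

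We choose $\lambda$ so that $\bar\ell_zv_z=3\alpha-iB$. This means that $\lambda\tilde z=D$, or equivalently

$$R\lambda^2-(R-\gamma)\lambda+D=0,\qquad D=-\frac1\alpha\Big(i\omega R+\frac{3\alpha+iB}{(1-i\omega)R}\Big).$$

Here $|D|=(1+o(1))\alpha^{-1/3}$ and, since $\theta\le1/2$,

$$\mathrm{Re}\,D=\frac{10(1+\alpha')-3\alpha}{\alpha(1+\omega^2)R}\ge\frac{2-o(1)}\alpha .$$

One root of the quadratic tends to 1. Let $\lambda$ be the other root, so that $|\lambda|=(1+o(1))\alpha^{-2/3}$. Then $\tilde z-R\to0$, as was required, and

$$(R-\gamma)\,\mathrm{Re}\,\lambda\ge\mathrm{Re}\,D-R|\lambda|^2\ge\frac{1-o(1)}\alpha>0 .$$

Thus $F$ is strongly monotone. Its Lipschitz constant is at most $C\kappa+|\lambda|\le C_0/\sqrt{\alpha\ln\alpha}$.

*Step 3: the conditions of Lemma 5.1.* We have $m_x\le-1$ and $\sum_k|m_k||v_k|\le20/\omega$, which gives (5.1a). Next, $\langle\ell,v\rangle\ge-2\alpha+3\alpha-10$, whereas $|\ell_z||\tilde z|=O(\alpha^{2/3})$. This gives (5.1c). Finally,

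$$\langle\ell,v-\mathcal R_\phi v\rangle=3\alpha(1-\cos\phi)+\sum_kA_k(1-\cos q_k\phi)+\sum_kB_k(\sin q_k\phi-q_k\sin\phi).$$

For $|\phi|\le\pi$ and $q\ge1$ we have $1-\cos\phi\ge\phi^2/5$, $1-\cos q\phi\le q^2\phi^2/2$ and $|\sin q\phi-q\sin\phi|\le q^2\phi^2$. Since $q_k\le\alpha^{1/4}$, the expression above is at least

$$\Big(\tfrac35\alpha-5\alpha^{1/2}-\alpha^{1/4}B\Big)\phi^2=\Big(\tfrac35\alpha-O(\alpha^{11/12})\Big)\phi^2 .$$

This proves (5.1b) for large $\alpha$, and Lemma 5.1 applies. □

## 6 The Order of the Largest Step

Theorems 3.2 and 5.2 prove the affine part of (1.5). All tracks converge if $\alpha\theta\nu\le1/3$, and periodic tracks occur if $\alpha\theta\nu\ge30$. The general case is as follows.

**Theorem 6.1.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $\theta\in[0,1]$, $0<\nu\le1/5$ and $\alpha>0$, and put*

$$\Lambda=\alpha\big(\theta\nu+\nu^2\ln(1/\nu)\big).$$

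1. *If $\Lambda\le c_*$, then for every solvable problem (1.1) with $F$ monotone and $\nu$-Lipschitz on $\Re^n$, every track of (1.3) converges to a solution.*
2. *If $\Lambda\ge C_*$, there is such a problem, with $\Omega$ compact, $F$ strongly monotone and $n=O(\ln\alpha)$, for which (1.3) has a nonconstant periodic track.*

*Proof.* Take $c_*=c_0/2$ and let $\Lambda\le c_*$. The case $\alpha\le1$ was treated in Section 2.2. For $\alpha\ge1$, note that $\ln(1/\nu)>1$ gives $2\alpha\le\nu^{-2}$. Hence $\alpha\nu^2\ln(2\alpha)\le2\Lambda\le c_0$, and Theorem 4.3 applies.

Now let $\Lambda\ge C_*$. If $\alpha\theta\nu\ge30$, use Theorem 5.2. Otherwise

$$\alpha\nu\ge\alpha\nu^2\ln(1/\nu)\ge C_*-30 .$$

For $C_*$ large enough, this implies $\theta\le1/2$ and $\alpha\ge\max\{\alpha_0,1/\nu\}$. It then also implies $\nu^2\alpha\ln\alpha\ge C_0^2$. The mapping of Theorem 5.3 is therefore $\nu$-Lipschitz. □

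## 7 Conclusion

For $\beta L\le\nu\le1/5$, we have determined the step range of the feasible continuous contraction model up to absolute constants, uniformly over all convex combinations of the directions (1.2). The common step size obtained from the distance function hides a large difference between the two directions. The direction $d_2$ can fail at steps of order $1/\nu$, already on affine problems in $\Re^5$. The direction $d_1$ never fails on affine problems, and on nonlinear ones it is safe up to order $1/(\nu^2\ln(1/\nu))$ and no further.

These results concern the differential equation and make no claim about the cost of discretizing it. The example that produces the logarithm has dimension of order $\ln\alpha$, and we do not know whether the logarithm is needed in a fixed dimension.
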